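\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\D}{{\mathcal D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title[Change point tests in models of finite metric dimension]{A Darling--Erd\H{o}s theorem for change point tests in periodic mean reversion models of finite metric dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the likelihood ratio test for a change in the drift of a continuously observed process
\[
 dX_t=(L(t)-\alpha X_t)\,dt+\sigma\,dB_t,
\]
where $L$ has a known period. The pair $(L,\alpha)$ may range over any subset of $L^2\times(0,\infty)$ that has finite doubling dimension and is uniformly perfect (for instance, connected and not a single point). Neither smoothness nor an identifiable parametrization is required. We prove that the statistic, maximized over all change points at least two periods from the ends of the sample, has a Gumbel limit under the null hypothesis. One formula gives the centering for all these models: it is twice the logarithm of the Wills functional of the model in rescaled log-polar coordinates. The convergence is uniform on bounded parameter sets with $\alpha$ bounded away from zero, also when the centering is estimated. In particular, the unknown date of a seasonal jump counts as two degrees of freedom, and that of a cusp of index $H$ counts as $1/H$.
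\end{abstract}
\maketitle

\section{Introduction}

Many tests for a change at an unknown time maximize a two-sample likelihood ratio over the possible locations of the change. If locations near the ends of the sample are admitted, the maximum diverges slowly, and its null distribution is described by an extreme value theorem of the kind found by Darling and Erd\H{o}s \cite{DE}. Such theorems are known for independent observations from smooth parametric families (Gombay and Horv\'ath \cite{GH}), for autoregressions (Davis, Huang and Yao \cite{DHY}) and for polynomial regression (Aue et al.\ \cite{AHHK}); see also Cs\"org\H{o} and Horv\'ath \cite{CH}. Their proofs replace the log-likelihood ratio by a quadratic form in a score vector, whose dimension enters the result as a number of degrees of freedom.

Dehling, Franke, Kott and Kulperger \cite{DFKK} applied this approach to the generalized Ornstein--Uhlenbeck process
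\begin{equation}\label{sde}
 dX_t=(L(t)-\alpha X_t)\,dt+\sigma\,dB_t,
\end{equation}
a model for commodity prices with a seasonal component. They take $L$ to be a linear combination of $p$ known periodic functions and arrive at $p+1$ degrees of freedom. Later work on changes in this model, such as Chen, Mamon and Nkurunziza \cite{CMN} and Lyu, Nasri and R\'emillard \cite{LNR}, keeps the linear form of $L$.

The linear form does not allow one to ask whether a season has begun to start at a different, unknown date. H\"opfner and Kutoyants \cite{HK} showed that the date of a periodic jump in the drift is a non-regular parameter in the sense of Ibragimov and Has'minskii \cite{IH}, so that there is no score vector. The usual quadratic form is also lost at cusps, under inequality constraints, and when a small amplitude leaves a date unidentified. There is a large literature on likelihood ratio tests in such situations, see Ekvall et al.\ \cite{EHBA} for a recent contribution, but we know of no Darling--Erd\H{o}s theorem for the change point statistic that covers them. In this paper we prove one, assuming only metric properties of the parameter set.

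The period of $L$ and the volatility $\sigma$ are taken as known, and we rescale time and space so that both equal one. The parameter $\theta=(L,\alpha)$ is then an element of the Hilbert space $\HH=L^2[0,1]\oplus\R$, and the model is a set $\Theta\subset L^2[0,1]\times(0,\infty)$. Put $S(\theta,t,x)=L(t)-\alpha x$. We observe
\[
 dX_t=\big(S(\theta,t,X_t)\mathbf 1_{\{t\le\tau\}}+S(\theta',t,X_t)\mathbf 1_{\{t>\tau\}}\big)dt+dB_t,\qquad 0\le t\le T,
\]
with unknown $\theta,\theta'\in\Theta$ and unknown $\tau$, and we test
\[
 H_0:\ \theta=\theta'\qquad\text{against}\qquad H_A:\ \theta\ne\theta'.
\]
The initial value is independent of $B$, and $\E X_0^2$ is bounded by a fixed constant. The log-likelihood of the observations in a time interval $I$ is
\[
 l_I(\theta)=\int_I S(\theta,t,X_t)\,dX_t-\frac12\int_I S(\theta,t,X_t)^2dt,
\]
and the test statistic is $\Lambda_T^*=\sup_{2\le\tau\le T-2}\Lambda_T(\tau)$, where
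\[
 \Lambda_T(\tau)=2\Big(\sup_\Theta l_{[0,\tau]}+\sup_\Theta l_{[\tau,T]}-\sup_\Theta l_{[0,T]}\Big).
\]

Our main result is that $\Lambda_T^*$ has a Gumbel limit whenever $\Theta$ has finite doubling dimension and is uniformly perfect. The first condition is a form of Le Cam's dimension restriction \cite{LC}, and the second is automatic if $\alpha$ varies freely in an interval. The model affects only the centering, for which we give a general formula. The centering may depend on $\theta$, but it can be estimated, uniformly over bounded parameter sets with $\alpha$ bounded away from zero. We thus obtain a test of asymptotically exact level even at and near boundary points and singular points, where plug-in calibration ordinarily fails; see Andrews \cite{And}.

The main step is a boundary crossing formula for Gaussian likelihood ratios indexed by an arbitrary doubling set. Its closest relatives are the theorems of Pickands \cite{Pic}, Piterbarg \cite{Pit} and Chan and Lai \cite{CL}, which require a prescribed local form of the covariance. We keep their device of cutting the index set into pieces and bounding joint exceedances. In place of their local analysis we show that Doob's inequality is asymptotically sharp on thin spherical shells. The quantity that appears is the functional of Wills \cite{Wil}, in the Gaussian form due to Vitale \cite{Vit}; its metric properties and its role in universal coding are studied by Mourtada \cite{Mou}. We analyse it with the change of measure of Siegmund and Yakir \cite{SY} and Dieker and Yakir \cite{DY}. The reduction of $\Lambda_T^*$ to two one-sided maxima follows the plan of \cite{DHY} and \cite{DFKK}.

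Section~2 contains the assumptions, the four theorems and some examples. The boundary crossing formula is proved in Section~3 and the limit theorem for $\Lambda_T^*$ in Section~4. Section~5 treats the resulting test. In Section~6 we compute the centering in models with jumps and cusps.

\section{The likelihood ratio test in models of finite dimension}

Let $\D=\D(C_0,D)$ be the class of subsets $S$ of a separable Hilbert space with the following property: for $0<r\le R$, a subset of $S$ with diameter at most $R$ and mutual distances at least $r$ has at most $C_0(R/r)^D$ points. A set belongs to some class $\D$ if and only if it is doubling, that is, each of its balls can be covered by a bounded number of balls of half the radius. The class $\D$ is closed under translations, dilations and passage to subsets. Products and bi-Lipschitz maps only change the constants.

Let $(W_t)_{t\ge0}$ be a cylindrical Brownian motion, so that $W_t(h)$ is centered Gaussian with $\E W_s(g)W_t(h)=(s\wedge t)\langle g,h\rangle$. On doubling sets this field and the log-likelihoods have continuous versions by Dudley's theorem, and we always use these. The \emph{Wills functional} of a set $S$ is
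\[
 \W(S)=\E\sup_{h\in S}\exp\big(W_1(h)-\tfrac12\|h\|^2\big),\qquad \W(\emptyset)=0.
\]
It is monotone and subadditive, and it equals one for a single point. By the Cameron--Martin formula it is translation invariant, and hence depends only on the distances in $S$. One may regard it as the effective number of distinguishable signals in $S$. For $h\neq0$ we introduce the log-polar coordinates
\[
 h^\sharp=\big(h/\|h\|,\ \ln\|h\|\big)\in\HH\oplus\R,\qquad K^\sharp=\{h^\sharp:h\in K\}.
\]

\begin{theorem}\label{th1}
For $K\subset\HH\setminus\{0\}$ let
\[
 M(K)=\sup_{t\ge0}\ \sup_{h\in K}\big(W_t(h)-\tfrac t2\|h\|^2\big).
\]
As $x\to\infty$, uniformly over all nonempty such $K$ in $\D(C_0,D)$,
\[
 \P(M(K)>x)=(1+o(1))\Big(1-\exp\big\{-e^{-x}\,\W(\sqrt{2x}\,K^\sharp)\big\}\Big).
\]
\end{theorem}

We return to the process (\ref{sde}). Let $\Theta_0\subset\Theta$ be a bounded set on which $\alpha$ is bounded away from zero. The true parameters will lie in $\Theta_0$, while the likelihood is maximized over $\Theta$, which may be unbounded. We assume the following.
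\begin{itemize}
\item[(A1)] $\Theta\in\D(C_0,D)$ for some $C_0$ and $D$.
\item[(A2)] There is $c_0>0$ such that for all $\theta\in\Theta_0$ and $0<r\le c_0$ some $\theta'\in\Theta$ satisfies $c_0r\le\|\theta'-\theta\|\le r$.
\end{itemize}
Condition (A2) is uniform perfectness at the points of $\Theta_0$. It holds if $\Theta$ is connected and has more than one point. It also holds if $\Theta$ is the product of an arbitrary set of functions and a non-degenerate interval.

For $\theta=(L,\alpha)$ let $m_\theta(t)=\int_{-\infty}^te^{-\alpha(t-s)}L(s)\,ds$ be the periodic mean of the process, and define a linear map on $\HH$ by
\[
 J_\theta(g,\beta)=\big(g-\beta m_\theta,\ \beta/\sqrt{2\alpha}\big).
\]
Then $\frac12\|J_\theta(\theta'-\theta)\|^2$ is the Kullback--Leibler information per period. Put
\[
 K_\theta=J_\theta(\Theta-\theta),\qquad K_{\theta,T}=\{h\in K_\theta:\ T^{-1/2}\le\|h\|\le1\},
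\]
and
\begin{equation}\label{bT}
 b_T(\theta)=2\ln\W\big(\sqrt{2\ln\ln T}\;K_{\theta,T}^\sharp\big).
\end{equation}

\begin{theorem}\label{th2}
Assume {\rm(A1)} and {\rm(A2)}. Under the null hypothesis, as $T\to\infty$,
\[
 \sup_{\theta\in\Theta_0}\ \sup_{z\in\R}\Big|\P_\theta\big(\Lambda_T^*-b_T(\theta)\le z\big)-\exp(-2e^{-z/2})\Big|\longrightarrow0 .
\]
Moreover, there is a constant $C$ such that for $\theta\in\Theta_0$ and large $T$
\begin{equation}\label{brange}
 -C\le b_T(\theta)-2\ln\ln T\le D\ln\ln\ln T+C.
\end{equation}
\end{theorem}

To obtain a test, let $\hat\theta_T$ be the first element of a fixed dense sequence in $\Theta_0$ for which $l_{[0,T]}(\hat\theta_T)\ge\sup_{\Theta_0}l_{[0,T]}-1$.

\begin{theorem}\label{th3}
Assume {\rm(A1)} and {\rm(A2)}, let $0<\varepsilon<1$, and reject $H_0$ if
\[
 \Lambda_T^*>b_T(\hat\theta_T)-2\ln\big(-\tfrac12\ln(1-\varepsilon)\big).
\]
\begin{itemize}
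\item[(a)] Under $H_0$ the rejection probability tends to $\varepsilon$, uniformly in $\theta\in\Theta_0$.
\item[(b)] For each $\delta>0$ the power tends to one uniformly over the alternatives with $\theta,\theta'\in\Theta_0$ and $\mathcal I\ge(2+\delta)\ln\ln T$, where
\[
 \mathcal I=\inf_{\vartheta\in\Theta}\big\{\tau\|J_\theta(\vartheta-\theta)\|^2+(T-\tau)\|J_{\theta'}(\vartheta-\theta')\|^2\big\}.
\]
\end{itemize}
\end{theorem}

The constant $2$ in (b) is the one known to be optimal for a change in a Gaussian mean; see Verzelen et al.\ \cite{VFLR}.

For the usual non-regular models, (\ref{bT}) can be evaluated. Let $B^H$ be a standard fractional Brownian motion, $0<H\le1$. The Pickands constant
\[
 \mathcal P_H=\lim_{s\to\infty}s^{-1}\,\E\exp\sup_{0\le u\le s}\big(\sqrt2B^H_u-u^{2H}\big)
\]
exists in $(0,\infty)$, and $\mathcal P_1=\pi^{-1/2}$, $\mathcal P_{1/2}=1$; see \cite{Pit}. Put $c(H)=2\,\Gamma(1+\frac1{2H})\,\mathcal P_H$, so that $c(1)=1$ and $c(\frac12)=2$.

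\begin{theorem}\label{th4}
Assume {\rm(A1)} and fix $\theta\in\Theta$. Let $u\mapsto\theta(u)$ be a homeomorphism from a neighborhood of $0\in\R^m$ onto a neighborhood of $\theta=\theta(0)$ in $\Theta$. Suppose that for some $H_1,\dots,H_m\in(0,1]$
\begin{equation}\label{local}
 \|J_\theta(\theta(u)-\theta(v))\|^2=(1+o(1))\sum_{j=1}^m|u_j-v_j|^{2H_j}\qquad(u,v\to0).
\end{equation}
Then, with $d=\sum_j1/H_j$,
\[
 b_T(\theta)=2\ln\ln T+d\ln\ln\ln T-2\ln\Gamma(d/2)+2\sum_{j=1}^m\ln c(H_j)+o(1).
\]
\end{theorem}

In the following examples $\alpha$ ranges over $(0,\infty)$, so (A2) holds. The other hypotheses are checked in Section~6.

\begin{example}\label{ex1}
If $L$ ranges over a linear space of dimension $p$, then $d=p+1$ and all $H_j$ equal one. The centering agrees up to $o(1)$ with that in \cite[Theorem~2]{DFKK}. Theorems~\ref{th2} and~\ref{th3} continue to hold if the coefficients are restricted to an arbitrary subset of $\R^p$.
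\end{example}

\begin{example}\label{ex2}
Divide the period, viewed as a circle, into $k\ge2$ seasons with unknown starting dates and lengths at least $\delta_0>0$. Let $L$ have an unknown constant level in each season. Then (A1) holds, so Theorems~\ref{th2} and~\ref{th3} apply, also when some jumps are small or zero. If all $k$ jumps are nonzero and all lengths exceed $\delta_0$, then
\[
 b_T(\theta)=2\ln\ln T+(3k+1)\ln\ln\ln T-2\ln\Gamma\big(\tfrac{3k+1}2\big)+2k\ln2+o(1).
\]
The model has $2k+1$ parameters. If this number were used in the classical centering, the probability of a false rejection would tend to one.
\end{example}

\begin{example}\label{ex3}
Let $L(t)=\mu+a\,g(t-\vartheta)$ with unknown $\mu\in\R$, $a\ge0$ and $\vartheta$. Here $g$ is known, with mean zero, norm one and minimal period one, and $\|g(\cdot-u)-g\|^2\sim\gamma|u|^{2H}$ as $u\to0$ for some $\gamma>0$, $0<H<1$. A cusp $|t|^{\kappa}$ with $0<\kappa<\frac12$ gives $H=\kappa+\frac12$. Again (A1) holds, and for $a>0$ Theorem~\ref{th4} applies with $d=3+1/H$.
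\end{example}

\begin{remark}
Theorem~2 of \cite{DFKK} is stated for the supremum over all $0<\tau\le T$. In continuous time some trimming is needed. If $L$ is an unknown constant, then under $H_0$ we have $\Lambda_T(\tau)\ge B_\tau^2/\tau-2(\sup_\Theta l_{[0,T]}-l_{[0,T]}(\theta))$. This is almost surely unbounded as $\tau\downarrow0$, by the law of the iterated logarithm. Theorem~\ref{th2} shows that it is enough to omit two periods at each end.
\end{remark}

\section{Proof of Theorem 1}

In this section $c$ and $C$ denote positive constants depending only on $C_0$ and $D$. We use Dudley's entropy bound and the Borell--TIS inequality, see \cite{AT}. The latter states that $\P(\sup G>\E\sup G+u)\le e^{-u^2/(2v)}$, $u>0$, for a bounded centered Gaussian field $G$ with variances at most $v$. Together they give the following. If $S\in\D$ and $\Xi$ is a centered Gaussian linear field with ${\rm Var}\,\Xi(h)\le\|h\|^2$, then
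\begin{equation}\label{dudley}
 \P\Big(\sup_{h\in S,\,\|h\|\le r}|\Xi(h)|>ru\Big)\le Ce^{-cu^2}\qquad(r,u>0).
\end{equation}
By L\'evy's maximal inequality the same bound holds with $\sup_{t\le1}|W_t(h)|$ in place of $|\Xi(h)|$.

The identity
\begin{equation}\label{polar}
 \frac{\|g-h\|^2}{\|g\|\,\|h\|}=\Big\|\frac g{\|g\|}-\frac h{\|h\|}\Big\|^2+4\sinh^2\Big(\frac12\ln\frac{\|g\|}{\|h\|}\Big)
\end{equation}
shows that $h\mapsto rh^\sharp$ is bi-Lipschitz on $\{r\le\|h\|\le e^\epsilon r\}$, with constants that depend only on $\epsilon$ and tend to one as $\epsilon\to0$. For $\epsilon=1$ we call this set an annulus. It follows that $K^\sharp$ is doubling for $K\in\D$, with constants depending only on $C_0$ and $D$. Indeed, for separations up to $3$ one counts points annulus by annulus, and for larger separations it suffices to look at the last coordinate.

We first show that the Wills functional of a doubling set is a sum of local contributions. Let $n(S)$ be the largest number of points of $S$ with mutual distances at least one.

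\begin{lemma}\label{wills}
Let $S,S'\in\D$ be bounded and nonempty.
\begin{itemize}
\item[(a)] $c\,n(S)\le\W(S)\le C\,n(S)$.
\end{itemize}
For every $\eta>0$ there are $\epsilon>0$ and $R_0<\infty$, depending only on $\eta,C_0,D$, such that the following hold.
\begin{itemize}
\item[(b)] If a bijection $\phi:S\to S'$ changes each truncated distance $\|g-h\|\wedge R_0$ by at most $\epsilon$, then $|\W(S')/\W(S)-1|\le\eta$. This applies in particular if $\phi$ changes all distances by factors close enough to one.
\item[(c)] If $S$ is the union of sets $S_i$ at mutual distances at least $R_0$, then $\sum_i\W(S_i)\le(1+\eta)\W(S)$.
\end{itemize}
\end{lemma}

\begin{proof}
By monotone convergence we may assume that the sets are finite. Call $N\subset S$ a net if its points are at least $\frac12$ apart and every point of $S$ is within $2$ of $N$. For $a\in N$ put $\zeta_a(h)=W_1(h-a)-\frac12\|h-a\|^2$, and for $a\in F\subset S$ put
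\[
 U_F=\frac{\max_{h\in F}e^{\zeta_a(h)}}{\sum_{b\in N\cap F}e^{\zeta_a(b)}},\qquad w(a)=\E U_S.
\]
In the definition of $\W(S)$, multiply and divide by $\sum_{a\in N}\exp(W_1(a)-\frac12\|a\|^2)$ and apply the Cameron--Martin formula to each term. This gives the representation, as in \cite{SY,DY},
\begin{equation}\label{sumw}
 \W(S)=\sum_{a\in N}w(a).
\end{equation}

Fix $a$. For $b\in N$ let $r_b=\|b-a\|$ and $\xi_b=\max\{W_1(h-b):h\in S,\ \|h-b\|\le2\}$. For $h\in S$ with $\|h-b\|\le2$ we have $\zeta_a(h)\le\zeta_a(b)+\xi_b+2r_b$. The denominator of $U_S$ is at least $1\vee e^{\zeta_a(b)}$, and so
\[
 U_S\le\max_{b\in N}\,(1\wedge e^{\zeta_a(b)})\,e^{\xi_b+2r_b}.
\]
We have $\E e^{\zeta_a(b)/2}=e^{-r_b^2/8}$, and $\E e^{4\xi_b}\le C$ by (\ref{dudley}). The Cauchy--Schwarz inequality and the polynomial growth of $N$ yield
\begin{equation}\label{ui}
 \E U_S^2\le C\sum_{b\in N}e^{4r_b-r_b^2/16}\le C .
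\end{equation}
In the same way $V_R=\sum_{r_b>R-2}e^{\zeta_a(b)+\xi_b+2r_b}$ satisfies
\[
 \E V_R^{1/4}\le C\sum_{r_b>R-2}e^{r_b/2-r_b^2/16}\longrightarrow0\qquad(R\to\infty),
\]
uniformly in $S$, $N$ and $a$. The variable $V_R$ bounds the contribution of the points outside the ball $B(a,R)$ to both the numerator and the denominator of $U_S$. On $\{V_R\le1\}$ we therefore have $U_S\ge1/(1+|N\cap B(a,R)|)$. Thus $c\le w(a)\le C$, and (a) follows from (\ref{sumw}).

For $0<\delta\le1$, call $F\subset S$ an $(R,\delta)$-approximation at $a$ if it contains $N\cap B(a,R)$ and every point of $S\cap B(a,R)$ is within $\delta$ of $F$. In that case $|\ln(U_S/U_F)|\le V_R+\omega$, where $\omega$ is the largest increment of $\zeta_a$ between points of $S\cap B(a,R+1)$ at distance at most $\delta$. For fixed $R$, Dudley's bound gives $\E\omega\to0$ uniformly as $\delta\to0$. Given $\eta'>0$, we can thus use (\ref{ui}) to choose first $A$, then $R$, and then $\delta$, such that
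\begin{equation}\label{approx}
 |w(a)-\E(U_F\wedge A)|\le\eta'
\end{equation}
for every $(R,\delta)$-approximation $F$ at $a$. Put $R_0=2R+3$.

For (b), let $N$ be a maximal $1$-separated subset of $S$. Let $F$ consist of $N\cap B(a,R+1)$ and a maximal $\delta/2$-separated subset of $S\cap B(a,R+1)$. If $\epsilon\le\delta/2$, then $\phi(N)$ is a net of $S'$ and $\phi(F)$ is an $(R,\delta)$-approximation at $\phi(a)$. The cardinality and the diameter of $F$ are bounded, and $\E(U_F\wedge A)$ is a continuous function of the distances in $F$. By uniform continuity and (\ref{approx}), the weights of $a$ and $\phi(a)$ differ by at most $3\eta'$ if $\epsilon$ is small. Since $w(a)\ge c$, summation proves (b).

For (c), let $N$ be a union of nets of the sets $S_i$. For $a\in N\cap S_i$, the set $S_i$ is an $(R,\delta)$-approximation at $a$ both in $S$ and in $S_i$. The two weights of $a$ thus differ by at most $2\eta'$, and we sum again.
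\end{proof}

By (a) and (\ref{polar}), if $K\in\D$ lies in $k$ annuli and $\lambda\ge1$, then
\begin{equation}\label{crude}
 \W(\lambda K^\sharp)\le Ck\lambda^D .
\end{equation}

From now on $\lambda=\sqrt{2x}$. The time change $t=\lambda^2s$ gives
\begin{equation}\label{G}
 \P(M(K)>x)=\P\Big(\sup_{s>0,\,h\in K}G(s,h)>\lambda\Big),\qquad G(s,h)=\frac{2W_s(h)}{1+s\|h\|^2}.
\end{equation}
The law of $M(K)$ is invariant under dilations of $K$, and so is $\W(\lambda K^\sharp)$. We have
\begin{equation}\label{var}
 {\rm Var}\,G(s,h)=\cosh^{-2}\big(\tfrac12\ln(s\|h\|^2)\big),\qquad {\rm Corr}\big(G(s,h),G(s',g)\big)\le e^{-|\ln(s/s')|/2}.
\end{equation}
If $K\in\D$ lies in one annulus, then (\ref{dudley}), applied on dyadic ranges of $s$, shows that
\begin{equation}\label{EG}
 \E\sup_{s>0,\,h\in K}|G(s,h)|\le C\sum_{k\in\mathbb Z}\frac{2^{k/2}}{1+2^k}\le C.
\end{equation}

\begin{lemma}\label{shell}
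As $x\to\infty$ and $\epsilon\to0$, uniformly over nonempty finite $K\in\D$ contained in a shell $\{r\le\|h\|\le e^\epsilon r\}$,
\[
 \P(M(K)>x)=(1+o(1))\,e^{-x}\,\W(\lambda K^\sharp).
\]
\end{lemma}

\begin{proof}
We may take $r=1$. The process $Y_t=\max_{h\in K}\exp(W_t(h)-\frac t2\|h\|^2)$ is a continuous submartingale with $\E Y_t=\W(\sqrt tK)$, and $Y_t\to0$ almost surely as $t\to\infty$. Let $\varrho$ be its hitting time of $e^x$. Since $M(K)$ is a maximum of finitely many exponential variables, it has no atoms, and $\P(M(K)>x)=\P(\varrho<\infty)$. Fix $\delta>0$ and put $t_\pm=\lambda^2e^{\pm\delta}$.

Doob's inequality gives $\P(\varrho\le t_+)\le e^{-x}\W(\sqrt{t_+}K)$. Times $t>t_+$ correspond to $s\|h\|^2\ge e^\delta$ in (\ref{G}), where the variance of $G$ is bounded away from one. By (\ref{EG}) and the Borell--TIS inequality, $\P(t_+<\varrho<\infty)=o(e^{-x})$.

For the lower bound, note that $Y_{t\wedge\varrho}$ is a bounded submartingale. Hence
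\[
 e^x\P(\varrho<\infty)=\lim_{t\to\infty}\E Y_{t\wedge\varrho}\ge\E Y_{t_-\wedge\varrho}\ge\W(\sqrt{t_-}K)-\E[Y_{t_-};\varrho\le t_-].
\]
Choose $q>0$ with $(1+q)e^{-\delta}<1$. By Doob's $L^{1+q}$ inequality, the last expectation is at most
\[
 e^{-qx}\,\E\sup_{t\le t_-}Y_t^{1+q}\le C_q\,\W\big((1+q)\sqrt{t_-}K\big)\exp\big\{-qx\big(1-(1+q)e^{2\epsilon-\delta}\big)\big\}.
\]
This tends to zero, because the Wills functional is $O(\lambda^D)$ by Lemma~\ref{wills}(a). We have shown that
\[
 \W(\sqrt{t_-}K)-o(1)\le e^x\,\P(M(K)>x)\le\W(\sqrt{t_+}K)+o(1).
\]
By (\ref{polar}) and Lemma~\ref{wills}(b), the ratios $\W(\sqrt{t_\pm}K)/\W(\lambda K^\sharp)$ are arbitrarily close to one for small $\delta$ and $\epsilon$. As $\W\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem 1]
By monotone convergence it suffices to treat finite $K$. Put $\rho(A)=e^{-x}\W(\lambda A^\sharp)$ for $A\subset K$, and $\rho=\rho(K)$. We will show that, uniformly in $K$,
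\begin{equation}\label{goal}
 \P(M(K)>x)=1-e^{-\rho}+o(\rho).
\end{equation}
This gives the theorem when $\rho$ is bounded. If $\rho$ exceeds a large constant $\rho_0$, there is a subset $A$ with $\rho_0\le\rho(A)\le\rho_0+1$, since adding a point increases $\W$ by at most one. Applying (\ref{goal}) to $A$ gives $\P(M(K)>x)\ge1-e^{-\rho_0}-o(1)$, which settles the remaining case.

\emph{Step 1: separated shells.} Let $\gamma=\lambda^{-1/4}$ and $q=\lceil\lambda^{1/8}\rceil$. Cut $K$ into the layers $A_i=\{h\in K:i\gamma\le\ln\|h\|<(i+1)\gamma\}$. In $\lambda K^\sharp$, non-adjacent layers have distance at least $\lambda\gamma\ge1$. Lemma~\ref{wills}(a), applied to even and odd $i$ separately, gives $\sum_i\rho(A_i)\le C\rho$. So there is a residue class modulo $q$ whose layers have total weight at most $C\rho/q$. We discard these layers. By Lemma~\ref{shell} this changes $\P(M(K)>x)$ by $o(\rho)$.

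What remains is a family of nonempty shells $K_1,\dots,K_n$ of logarithmic width at most $q\gamma\to0$, separated by gaps of logarithmic width at least $\gamma$. Subadditivity and Lemma~\ref{wills}(c) give
\begin{equation}\label{sumrho}
 \sum_{j}\rho(K_j)=(1+o(1))\rho,\qquad\text{and hence}\quad ne^{-x}\le2\rho .
\end{equation}
Let $G_j=\sup\{G(s,h):s>0,\ h\in K_j\}$ and $\lambda_\pm=\lambda\pm\lambda^{-2}$. By Lemmas~\ref{shell} and~\ref{wills}(b),
\begin{equation}\label{pj}
 \P(G_j>\lambda_\pm)=(1+o(1))\rho(K_j).
\end{equation}

\emph{Step 2: joint exceedances.} Let $h\in K_i$ and $g\in K_j$ with $i\ne j$. For any $s,s'>0$, one of the numbers $|\ln(s\|h\|^2)|$, $|\ln(s'\|g\|^2)|$ and $|\ln(s/s')|$ is at least $2\gamma/3$. By (\ref{var}), the variance of $G(s,h)+G(s',g)$ is at most $4-c\gamma^2$. Hence (\ref{EG}) and the Borell--TIS inequality give, for large $x$,
\begin{equation}\label{joint}
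 \P(G_i>\lambda_-,\,G_j>\lambda_-)\le\exp\Big(-\frac{(2\lambda-C)^2}{2(4-c\gamma^2)}\Big)\le e^{-x-c\lambda^{3/2}}.
\end{equation}

\emph{Step 3: local dependence.} Let $s_j=(\min_{h\in K_j}\|h\|)^{-2}$, $s_j'=\lambda^{-8}s_j$ and
\[
 \tilde G_j=\sup\Big\{\frac{2(W_s(h)-W_{s_j'}(h))}{1+s\|h\|^2}:\ s_j/4\le s\le4s_j,\ h\in K_j\Big\}.
\]
Let $E_j$ be the event that for some $h\in K_j$ either $2|W_{s_j'}(h)|>\lambda^{-2}$, or $G(s,h)>\lambda$ for some $s\notin[s_j/4,4s_j]$. The first possibility has probability at most $Ce^{-c\lambda^4}$ by (\ref{dudley}). In the second, the variance of $G$ is at most $8/9$. Thus $\P(E_j)\le e^{-(1+c)x}$ for large $x$. Outside $E_j$,
\[
 G_j>\lambda_+\ \Longrightarrow\ \tilde G_j>\lambda\ \Longrightarrow\ G_j>\lambda_- .
\]
By (\ref{pj}), the events $\{G_j>\lambda\}$ and $F_j=\{\tilde G_j>\lambda\}$ therefore differ by a set of probability $o(\rho(K_j))$. Moreover $\P(F_i\cap F_j)\le3e^{-x-c\lambda^{3/2}}$ for $i\ne j$, by (\ref{joint}).

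The event $F_j$ depends only on the increments of $W$ in $[s_j',4s_j]$. Write $i\sim j$ if the corresponding intervals meet. Each $j$ has at most $C\gamma^{-1}\ln\lambda\le\lambda$ such neighbors, and $F_j$ is independent of the family of all other $F_i$. In this situation Theorem~1 of Arratia, Goldstein and Gordon \cite{AGG} states that
\[
 \Big|\P\Big(\bigcap_jF_j^c\Big)-e^{-\sum_j\P(F_j)}\Big|\le\sum_{i\sim j}\P(F_i)\P(F_j)+\sum_{i\sim j,\,i\ne j}\P(F_i\cap F_j).
\]
By (\ref{crude}) and (\ref{sumrho}), the right side is at most $C\rho\,(\lambda^{D+1}e^{-x}+\lambda e^{-c\lambda^{3/2}})=o(\rho)$. Since $\sum_j\P(F_j)=(1+o(1))\rho$, this proves (\ref{goal}).
\end{proof}

\section{Proof of Theorem 2}

From now on constants may also depend on $\Theta_0$ and $c_0$, and all symbols $O_P$ and $o_P$ are uniform in $\theta\in\Theta_0$. By conditioning on $X_0$ we may assume that $X_0$ is deterministic and bounded. The maps $J_\theta$ and $J_\theta^{-1}$ are bounded uniformly on $\Theta_0$, so the sets $K=K_\theta$ belong to one class $\D(C,D)$.

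Under $\P_\theta$, the process $V_t=-\sqrt{2\alpha}\,(X_t-m_\theta(t))$ solves $dV_t=-\alpha V_t\,dt-\sqrt{2\alpha}\,dB_t$. If $h=(f,a)=J_\theta(\theta'-\theta)$, then $S(\theta',t,X_t)-S(\theta,t,X_t)=f(t)+aV_t$. Therefore
\[
 \ell_I(h):=l_I(\theta')-l_I(\theta)=R_I(h)-\tfrac12Q_I(h),
\]
where
\[
 R_I(h)=\int_I(f(t)+aV_t)\,dB_t,\qquad Q_I(h)=\int_I(f(t)+aV_t)^2dt .
\]
With $Z_I=\sup_{h\in K}\ell_I(h)$ we have
\begin{equation}\label{decomp}
 \tfrac12\Lambda_T(\tau)=Z_{[0,\tau]}+Z_{[\tau,T]}-Z_{[0,T]}.
\end{equation}
Let $\psi(y)=1+y^{3/2}$. We measure a field $\Xi$ on the time scale $t$ by
\[
 |\Xi|_t=\sup_{h\in K}\frac{|\Xi(h)|}{\psi(\sqrt t\,\|h\|)}.
\]

\begin{lemma}\label{moments}
{\rm(a)} If $I_0$ is an interval of length $v\ge1$ and $t>0$, then $\sup_{I\subset I_0}|R_I|_t$, the supremum being over subintervals, has $L^4$-norm at most $C\sqrt{v/t}$. The same holds for the increments of a cylindrical Brownian motion.

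{\rm(b)} If $I$ has integer length $n$, then $\sup_{h\ne0}|Q_I(h)/(n\|h\|^2)-1|$ has $L^2$-norm at most $Cn^{-1/2}$.
\end{lemma}

\begin{proof}
(a) By Doob's inequality it suffices to consider $I=I_0$. The field $\int_{I_0}f\,dB$ is Gaussian with variance at most $2v\|h\|^2$. Applying (\ref{dudley}) on the balls of radii $2^kt^{-1/2}$, $k\ge0$, we bound its contribution by $C\sqrt{v/t}\sum_k2^{k}2^{-3k/2}$. For the other term, note that $|a|\le t^{-1/2}\psi(\sqrt t\|h\|)$, and that $\int_{I_0}V\,dB$ has $L^4$-norm at most $C\sqrt v$ by Burkholder's inequality.

(b) Let $I=[s_0,s_0+n]$. We have $\int_If^2dt=n\|f\|^2$ and
\[
 \Big(\int_IfV\,dt\Big)^2\le\|f\|^2\int_0^1\Big(\sum_{k=0}^{n-1}V_{s_0+k+s}\Big)^2ds .
\]
The process $V$ is Gaussian, its mean and covariance decay exponentially, and $\E V_t^2=1+O(e^{-2\alpha t})$. So the last integral has expectation at most $Cn$, and $\E(\int_IV^2dt-n)^2\le Cn$.
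\end{proof}

We need to approximate $\int V\,dB$ by a normal variable that is independent of all the integrals $\int f\,dB$ at once. The next lemma does this on one block.

\begin{lemma}\label{block}
Let $I$ have integer length $n$. From the increments of $B$ in $I$ and additional independent randomness one can construct an $N(0,n)$ variable $\eta_I$ which is independent of the family $(\int_If\,dB)_{f\text{ periodic}}$ and satisfies
\[
 \E\Big(\int_IV\,dB-\eta_I\Big)^2\le C\sqrt n .
\]
\end{lemma}

\begin{proof}
Restarting $V$ from zero at the left end of $I$ changes $\int_IV\,dB$ by $O(1)$ in $L^2$. The integral then becomes the double Wiener integral $Y$ of the kernel $k(s,u)=-\sqrt{\alpha/2}\,e^{-\alpha|s-u|}$ on $I^2$. Let $\Pi$ be the projection of $L^2(I)$ onto the periodic functions, and let $\Pi^\perp=1-\Pi$. With an independent Brownian motion $B''$, define $B'$ by
\[
 \int_Ig\,dB'=\int_I\Pi^\perp g\,dB+\int_I\Pi g\,dB''.
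\]
This is a Brownian motion independent of the integrals $\int_If\,dB$ with periodic $f$. Let $Y'$ be the double integral of $k$ with respect to $B'$. Then
\[
 \E(Y-Y')^2=4\big\langle k,(1-\Pi^\perp\otimes\Pi^\perp)k\big\rangle\le8\|(\Pi\otimes1)k\|^2\le C,
\]
because $\Pi$ averages over $n$ periods, so that $|(\Pi\otimes1)k|\le C/n$ on $I^2$.

By the Dambis--Dubins--Schwarz theorem, $Y'=\beta(\varrho)$. Here $\beta$ is a Brownian motion built from $B'$ and further independent randomness, and the stopping time $\varrho$ is the quadratic variation of $Y'$. Put $\eta_I=\beta(n)$. Then $\E(Y'-\eta_I)^2=\E|\varrho-n|\le C\sqrt n$, as in the proof of Lemma~\ref{moments}(b).
\end{proof}

Let $I^1_t=[0,t]$ and $I^2_t=[T-t,T]$.

\begin{proposition}\label{coupling}
On an extension of the probability space there are independent cylindrical Brownian motions $W^1,W^2$ and a variable $\xi=O_P(1)$ such that $\ell^i_t(h)=W^i_t(h)-\frac t2\|h\|^2$ satisfies
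\[
 |\ell_{I^i_t}(h)-\ell^i_t(h)|\le\xi\,t^{-1/32}\,(1+t\|h\|^2)
\]
for $i=1,2$, all $h\in K$ and all $1\le t\le T/2$.
\end{proposition}

\begin{proof}
Let $n_j=j^4$. The blocks $I=I^i_{n_j}\setminus I^i_{n_{j-1}}$ with $n_j\le T/2$ and $i=1,2$ do not overlap. We apply Lemma~\ref{block} independently on each of them and set
\[
 W^i_{n_j}(h)-W^i_{n_{j-1}}(h)=\int_If\,dB+a\,\eta_I,\qquad h=(f,a).
\]
These are independent Gaussian fields with the required covariance. We interpolate by independent Brownian bridges and continue independently after the last block.

Let $e_j$ be the error in Lemma~\ref{block} on the $j$th block. Then $\E|e_j|\le Cj^{3/4}$, so $\sum_jj^{-15/8}|e_j|$ has bounded expectation. Hence, uniformly in $j$,
\[
 |R_{I^i_{n_j}}-W^i_{n_j}|_{n_j}\le j^{-2}\sum_{k\le j}|e_k|=O_P(1)\,j^{-1/8}.
\]
By Lemma~\ref{moments}(a), the oscillations of $R_{I^i_t}$ and $W^i_t$ over $n_j\le t\le n_{j+1}$, measured in $|\cdot|_{n_j}$, have $L^4$-norm at most $Cj^{-1/2}$. Since $\sum_j(j^{1/8}j^{-1/2})^4<\infty$, they too are $O_P(1)j^{-1/8}$, uniformly in $j$. Finally, Lemma~\ref{moments}(b) at the times $n_j$ and the monotonicity of $Q_I$ in $I$ give $|Q_{I^i_t}(h)-t\|h\|^2|\le O_P(1)j^{-1}t\|h\|^2$ for $n_j\le t\le n_{j+1}$, again uniformly in $j$. As $j^{-1/8}\le Ct^{-1/32}$ in this range, the proposition follows.
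\end{proof}

Put $Z^i_t=\sup_{h\in K}\ell^i_t(h)$.

\begin{proposition}\label{reduction}
The differences $\frac12\Lambda_T(t)-Z^1_t$ and $\frac12\Lambda_T(T-t)-Z^2_t$ are $O_P(1)$ uniformly in $2\le t\le T/2$, and $o_P(1)$ uniformly in $\ln T\le t\le T/\ln T$.
\end{proposition}

\begin{proof}
We use the following elementary observation. Write $y=\sqrt t\|h\|$, and let $\ell,\ell'$ be functions on $K$ that vanish at zero and are bounded above by $A\psi(y)-\kappa y^2$, where $0<\kappa\le1\le A$. Then $\ell(h)\ge-1$ implies $y\le(3A/\kappa)^2$. Hence $0\le\sup\ell\le CA(A/\kappa)^3$, and
\begin{equation}\label{det}
 |\ell-\ell'|\le\epsilon(1+y^2)\quad\Longrightarrow\quad|\sup\ell-\sup\ell'|\le C\epsilon(A/\kappa)^4 .
\end{equation}

We first show that
\begin{equation}\label{near}
 \sup_{2\le t\le T/2}t^{1/64}\,|Z_{I^i_t}-Z^i_t|=O_P(1).
\end{equation}
Lemma~\ref{moments}(a), used on dyadic ranges of $t$, gives $\sup_{t\ge1}t^{-1/256}|W^i_t|_t=O_P(1)$. If $t_1$ is a large constant, then $\xi t_1^{-1/32}\le\frac14$ with probability close to one. On this event, Proposition~\ref{coupling} and (\ref{det}), with $A=1+|W^i_t|_t$ and $\kappa=\frac14$, give (\ref{near}) for $t\ge t_1$.

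For $2\le t\le t_1$ it is enough to show that $Z_{I^i_t}$ and $Z^i_t$ are uniformly $O_P(1)$. This follows from Lemma~\ref{moments}(a) and the observation above, once we know that $\|h\|^2\le O_P(1)\,Q_I(h)$ for an interval $I=[s_0,s_0+2]$. By the periodicity of $f$,
\[
 Q_I(h)\ge\frac{a^2}2\Big(\int_{s_0}^{s_0+1}(V_{s+1}-V_s)\,ds\Big)^2,\qquad\|f\|\le Q_I(h)^{1/2}+|a|\Big(\int_IV_s^2ds\Big)^{1/2}.
\]
The integral in the first inequality is Gaussian with variance bounded below, so its reciprocal is $O_P(1)$. This proves (\ref{near}).

Next we consider the long segment, with $y=\sqrt T\|h\|$. By Lemma~\ref{moments} there is $A=O_P(1)$ such that, with probability tending to one,
\begin{equation}\label{long}
 \ell_{[t,T]}(h)\le A\psi(y)-y^2/8\qquad(0\le t\le T/2,\ h\in K).
\end{equation}
So $Z_{[t,T]}-Z_{[0,T]}=O_P(1)$ uniformly in $t\le T/2$. For $t\le T/\ln T$ the same lemma gives $|\ell_{[0,t]}(h)|\le o_P(1)(1+y^2)$ uniformly, and then $Z_{[t,T]}-Z_{[0,T]}=o_P(1)$ by (\ref{det}). The difference $Z_{[0,T-t]}-Z_{[0,T]}$ is treated in the same way. Now combine (\ref{decomp}) and (\ref{near}).
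\end{proof}

\begin{proof}[Proof of Theorem 2]
The set $K_{\theta,T}$ lies in $O(\ln T)$ annuli. By (A2) it contains at least $c\ln T$ points whose log-norms differ by at least one. Lemma~\ref{wills}(a) and (\ref{crude}) therefore give (\ref{brange}).

Let $M^i$ be the variable $M(K_{\theta,T})$ formed with $W^i$. For fixed $z$ put $x=(b_T(\theta)+z)/2$. Then $x/\ln\ln T\to1$, and Lemma~\ref{wills}(b) shows that $e^{-x}\W(\sqrt{2x}K^\sharp_{\theta,T})\to e^{-z/2}$. By Theorem~\ref{th1},
\begin{equation}\label{Mi}
 \P\big(2M^i-b_T(\theta)\le z\big)\longrightarrow\exp(-e^{-z/2})
\end{equation}
uniformly in $\theta$. In particular $M^i/\ln\ln T\to1$ in probability.

It remains to exchange the restriction on $\|h\|$ for a restriction on $t$. Consider the cell $\{2^k\le t\le2^{k+1},\ 2^j\le\|h\|\le2^{j+1}\}$, where $j,k\in\mathbb Z$, and put $y=2^{j+k/2}$. By (\ref{dudley}), the probability that $\ell^i_t(h)$ exceeds $u\ge1$ somewhere in this cell is at most
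\[
 Ce^{-c(u/y+y)^2}\le Ce^{-cu}\,e^{-c(y^2+y^{-2})}.
\]
The last factor has a bounded sum over the cells that meet one of the four regions
\begin{gather*}
 \{t\ge1,\ \|h\|\ge1\},\qquad\{t\ge T,\ \|h\|\ge T^{-1/2}\},\\
 \{t\le1,\ \|h\|\le1\},\qquad\{t\le T,\ \|h\|\le T^{-1/2}\}.
\end{gather*}
Its sum is $O(\ln\ln T)$ over the cells that meet $\{1\le t\le\ln T\}$ or $\{T/\ln T\le t\le T\}$. So the supremum of $\ell^i_t(h)$ over these six regions is $O_P(\ln\ln\ln T)$, which is of smaller order than $M^i$. Consequently
\[
 M^i=\sup\{Z^i_t:\ \ln T\le t\le T/\ln T\}
\]
with probability tending to one, and $Z^i_t=O_P(\ln\ln\ln T)$ uniformly in the other $t\in[1,T]$. Proposition~\ref{reduction} now gives
\[
 \Lambda_T^*=2\max(M^1,M^2)+o_P(1).
\]
Since $M^1$ and $M^2$ are independent, the theorem follows from (\ref{Mi}). The convergence is uniform in $z$ because the limit is continuous.
\end{proof}

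\section{Proof of Theorem 3}

The centering collects contributions from about $\ln T$ scales, and the estimation error affects only a negligible number of them.

\begin{proposition}\label{plugin}
Under $H_0$ we have $b_T(\hat\theta_T)-b_T(\theta)=o_P(1)$, uniformly in $\theta\in\Theta_0$.
\end{proposition}

\begin{proof}
Since $\ell_{[0,T]}(J_\theta(\hat\theta_T-\theta))\ge-1$, inequality (\ref{long}) gives $\|\hat\theta_T-\theta\|=O_P(T^{-1/2})$. For $\theta'\in\Theta$ put $h=J_\theta(\theta'-\theta)$ and $\hat h=J_{\hat\theta_T}(\theta'-\hat\theta_T)$. The map $\theta\mapsto J_\theta$ is Lipschitz on $\Theta_0$ in the operator norm, so uniformly in $\theta'$
\begin{equation}\label{hh}
 \|\hat h-h\|\le O_P(T^{-1/2})(1+\|h\|).
\end{equation}
Let $\lambda=\sqrt{2\ln\ln T}$ and $A=\{h\in K_\theta:\lambda^2T^{-1/2}\le\|h\|\le\frac12\}$, and let $\hat A$ be the image of $A$ under $h\mapsto\hat h$. By (\ref{hh}) we have $\lambda\|\hat h^\sharp-h^\sharp\|=O_P(1/\lambda)$ uniformly on $A$. Lemma~\ref{wills}(b) gives $\W(\lambda\hat A^\sharp)/\W(\lambda A^\sharp)\to1$ in probability.

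By (\ref{hh}) again, with probability tending to one we have $\hat A\subset K_{\hat\theta_T,T}$, and both $K_{\theta,T}\setminus A$ and $K_{\hat\theta_T,T}\setminus\hat A$ lie in $O(\ln\lambda)$ annuli. By (\ref{crude}) these sets contribute $O(\lambda^D\ln\lambda)$ to the two Wills functionals. The functionals themselves are at least $c\ln T$ by (\ref{brange}), so their ratio tends to one.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Part (a) follows from Theorem~\ref{th2} and Proposition~\ref{plugin}.

In (b) we have $\mathcal I\le C\min(\tau,T-\tau)$, so the lengths of both segments tend to infinity. On each segment $X$ solves (\ref{sde}) with a parameter in $\Theta_0$ and an initial value of bounded second moment. Lemma~\ref{moments} thus applies to each segment with its own true parameter. For fixed $\eta>0$ it gives, uniformly in $\vartheta\in\Theta$,
\[
 l_{[0,\tau]}(\vartheta)-l_{[0,\tau]}(\theta)\le O_P(1)-\tfrac12(1-\eta)\,\tau\,\|J_\theta(\vartheta-\theta)\|^2,
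\]
and likewise for $[\tau,T]$ and $\theta'$. Adding the two bounds, we obtain
\[
 \Lambda_T^*\ge2\Big(l_{[0,\tau]}(\theta)+l_{[\tau,T]}(\theta')-\sup_\Theta l_{[0,T]}\Big)\ge(1-\eta)\,\mathcal I-O_P(1).
\]
The critical value is $(2+o(1))\ln\ln T$ by (\ref{brange}), so it suffices to choose $\eta$ small.
\end{proof}

\section{Proof of Theorem 4}

Let $\Delta(u,v)^2=\sum_j|u_j-v_j|^{2H_j}$. This is the variance of the increments of $\sum_jB^{H_j}_{u_j}$ with independent summands. Hence $(\R^m,\Delta)$ is isometric to a subset of a Hilbert space, and it is doubling. For $A\subset\R^m$ we write $\W_\lambda(A)$ for the Wills functional of $A$ with the metric $\lambda\Delta$. Put $\mathcal P=\prod_j\mathcal P_{H_j}$.

\begin{lemma}\label{jordan}
If $A$ is bounded and Jordan measurable, with volume $|A|$, then $(\lambda^2/2)^{-d/2}\,\W_\lambda(A)\to\mathcal P|A|$ as $\lambda\to\infty$.
\end{lemma}

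\begin{proof}
For a box the Wills functional factorizes. The claim then follows from the self-similarity of $B^{H_j}$ and the definition of $\mathcal P_{H_j}$. In general, we get the upper bound from subadditivity by covering $A$ with finitely many boxes. The lower bound follows from Lemma~\ref{wills}(c), applied to finitely many disjoint closed boxes in $A$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
By Dirichlet's integral, the ball $\{\Delta(u,0)\le r\}$ has volume $v_0r^d$, where
\[
 v_0=\prod_j2\Gamma\big(1+\tfrac1{2H_j}\big)\Big/\,\Gamma\big(1+\tfrac d2\big).
\]
Let $\lambda=\sqrt{2\ln\ln T}$ and $h(u)=J_\theta(\theta(u)-\theta)$. Fix a small $\epsilon>0$ and consider the shells
\[
 A_i=\{u:\ e^{-(i+1)\epsilon}<\Delta(u,0)\le e^{-i\epsilon}\}.
\]
A coordinatewise dilation maps $(A_i,e^{i\epsilon}\Delta)$ isometrically onto $(A_0,\Delta)$. By (\ref{local}) and (\ref{polar}), for $i\ge i_0(\epsilon)$ the map $u\mapsto h(u)^\sharp$ changes the distances of $(A_i,e^{i\epsilon}\Delta)$ by factors $1+O(\epsilon)$. Lemmas~\ref{wills}(b) and~\ref{jordan} give, uniformly in $i\ge i_0$ and for large $T$,
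\begin{equation}\label{oneshell}
 \W\big(\lambda\,h(A_i)^\sharp\big)=(1+o_\epsilon(1))\,\mathcal P\,v_0\,d\,\epsilon\,(\ln\ln T)^{d/2},
\end{equation}
where $o_\epsilon(1)\to0$ as $\epsilon\to0$.

The number of $i\ge i_0$ with $h(A_i)\subset K_{\theta,T}$ is asymptotic to $(\ln T)/(2\epsilon)$. Since $u\mapsto\theta(u)$ is a homeomorphism onto a neighborhood of $\theta$, the rest of $K_{\theta,T}$ lies in a number of annuli that is bounded in $T$. It is negligible by (\ref{crude}). Summing (\ref{oneshell}) and letting $\epsilon\to0$ gives the upper bound in
\[
 \W(\lambda K_{\theta,T}^\sharp)\sim\frac d2\,v_0\,\mathcal P\,(\ln\ln T)^{d/2}\ln T=\frac{\prod_jc(H_j)}{\Gamma(d/2)}\,(\ln\ln T)^{d/2}\ln T .
\]
For the lower bound, multiply the inner radius of each shell by $e^{\epsilon^2}$. Then (\ref{oneshell}) remains valid. If $i_0$ is large, the sets $\lambda h(A_i)^\sharp$ now have mutual distances at least $\lambda\epsilon^2/2$, and Lemma~\ref{wills}(c) applies. Taking logarithms finishes the proof.
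\end{proof}

\begin{remark}
In general no centering that is free of $\theta$ can be used. In Example~\ref{ex1}, require the first coefficient to be nonnegative, and let its true value be $T^{-\gamma}$ with $0<\gamma<\frac12$. The shells with radius much smaller than $T^{-\gamma}$ are complete, while those with much larger radius are asymptotically halved. The proof above then multiplies the Wills functional by $(1-2\gamma)+\gamma$, and $b_T$ is shifted by $2\ln(1-\gamma)$.
\end{remark}

\begin{proof}[Verification of the examples]
Example~\ref{ex1} is clear, since subsets of $\R^{p+1}$ are doubling. In the other two examples, (A1) follows once the family of functions $L$ is shown to be doubling.

In Example~\ref{ex2}, let $L'$ be within $r$ of $L$, and fix $0<\eta<1$. Each season of $L'$ overlaps some season of $L$ in measure at least $\delta_0/k$. So each level of $L'$ is within $r\sqrt{k/\delta_0}$ of a level of $L$. Rounding the levels to multiples of $\eta r$ therefore leaves boundedly many possibilities for them, and gives a function $L''$ within $2r$ of $L$. Suppose that $L''$ jumps by $a\ne0$ at a point whose distance from the nearest starting date of $L$ is $w$. Then $a^2(w\wedge\delta_0)/2\le4r^2$, and so $w\le8r^2/(\delta_0a^2)$. Rounding this point to a multiple of $(\eta r/a)^2$ again leaves boundedly many possibilities, and moves the function by at most $\eta r$. Thus every ball of radius $r$ is covered by a bounded number of balls of radius $(k+1)\eta r$.

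In Example~\ref{ex3}, write $g_\vartheta=g(\cdot-\vartheta)$. Then
\[
 \|ag_\vartheta-a'g_{\vartheta'}\|^2=(a-a')^2+aa'\|g_\vartheta-g_{\vartheta'}\|^2,
\]
and $\|g_\vartheta-g_{\vartheta'}\|$ is comparable to the $H$th power of the distance on the circle. Consider a ball of radius $r$ around $ag_\vartheta$. If $a>2r$, the metric on this ball is comparable to a product of doubling metrics. If $a\le2r$, then $a'\le3r$, and it suffices to round $a'/r$ and $\vartheta'$ to a fixed precision. The constant $\mu$ only adds an orthogonal line.

Finally, at the parameters named in Examples~\ref{ex2} and~\ref{ex3}, the levels, amplitudes and dates are locally continuous functions of $L$, so the parametrization is a local homeomorphism. Let $\beta$ collect $\alpha$ and the parameters in which $L$ is linear. The image under $J_\theta$ of the difference of two points near $\theta$ has the form
\[
 A(\beta-\beta')+o(|\beta-\beta'|)+\chi,
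\]
where $A$ is a fixed injective linear map and $\chi$ comes from moving the dates. We have $\|\chi\|^2\sim\sum_j\gamma_j|\vartheta_j-\vartheta_j'|^{2H}$ with constants $\gamma_j>0$, where $H=\frac12$ in Example~\ref{ex2}. The inner product of $\chi$ with a smooth periodic function is $O(|\vartheta-\vartheta'|)$. Since $H<1$, it follows that $\chi/\|\chi\|$ tends weakly to zero, and the cross terms are negligible. A linear change of $\beta$ and a rescaling of the dates now give (\ref{local}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{And} D.~W.~K. Andrews. Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. \emph{Econometrica} 68 (2000), 399--405.
\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17 (1989), 9--25.
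\bibitem{AHHK} A. Aue, L. Horv\'ath, M. Hu\v{s}kov\'a and P. Kokoszka. Testing for changes in polynomial regression. \emph{Bernoulli} 14 (2008), 637--660.
\bibitem{CL} H.~P. Chan and T.~L. Lai. Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. \emph{Ann. Probab.} 34 (2006), 80--121.
\bibitem{CMN} F. Chen, R. Mamon and S. Nkurunziza. Determination of a structural break in a mean-reverting process. arXiv:1610.03153.
\bibitem{CH} M. Cs\"org\H{o} and L. Horv\'ath. \emph{Limit Theorems in Change-Point Analysis}. Wiley, 1997.
\bibitem{DE} D.~A. Darling and P. Erd\H{o}s. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23 (1956), 143--155.
\bibitem{DHY} R.~A. Davis, D. Huang and Y.-C. Yao. Testing for a change in the parameter values and order of an autoregressive model. \emph{Ann. Statist.} 23 (1995), 282--304.
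\bibitem{DFKK} H. Dehling, B. Franke, T. Kott and R. Kulperger. Change point testing for the drift parameters of a periodic mean reversion process. \emph{Stat. Inference Stoch. Process.} 17 (2014), 1--18; arXiv:1211.0610.
\bibitem{DY} A.~B. Dieker and B. Yakir. On asymptotic constants in the theory of extremes for Gaussian processes. \emph{Bernoulli} 20 (2014), 1600--1619.
\bibitem{EHBA} K.~O. Ekvall, O. H\"ossjer, M. Bottai and J.~M.~P. Albin. Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471.
\bibitem{GH} E. Gombay and L. Horv\'ath. An application of the maximum likelihood test to the change-point problem. \emph{Stochastic Process. Appl.} 50 (1994), 161--171.
\bibitem{HK} R. H\"opfner and Yu.~A. Kutoyants. Estimating discontinuous periodic signals in a time inhomogeneous diffusion. \emph{Stat. Inference Stoch. Process.} 13 (2010), 193--230.
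\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{LC} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1 (1973), 38--53.
\bibitem{LNR} Y. Lyu, B.~R. Nasri and B.~N. R\'emillard. Sequential change-point detection for generalized Ornstein--Uhlenbeck processes. arXiv:2512.22412.
\bibitem{Mou} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\bibitem{Pic} J. Pickands. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145 (1969), 51--73.
\bibitem{Pit} V.~I. Piterbarg. \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, 1996.
\bibitem{SY} D. Siegmund and B. Yakir. Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli} 6 (2000), 191--213.
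\bibitem{VFLR} N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.} 51 (2023), 1586--1610.
\bibitem{Vit} R.~A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24 (1996), 2172--2178.
\bibitem{Wil} J.~M. Wills. Zur Gitterpunktanzahl konvexer Mengen. \emph{Elem. Math.} 28 (1973), 57--63.
\end{thebibliography}

\end{document}
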